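# When one coupling constraint makes the box-constrained sensor localization game exact

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen, Cao, Johansson, and Hong solve a non-convex sensor localization game by canonical duality, with dual variables confined to a box and coupling constraints on the sum of the positions. We ask what these coupling constraints contribute. Without them, and without regularization, the scheme reduces to the disk relaxation, which cannot determine a sensor outside the convex hull of the anchors. We show that, for exact distances, prescribing the true centroid determines either all sensors or no additional one. We then decide which case occurs for Poisson networks in a convex polytope of any dimension $n\ge2$, with vanishing radio range and a layer of anchors behind some facets. Once the mean degree exceeds a large multiple of $\log N$, all $N$ sensors are determined with high probability if and only if the origin is not in the convex hull of the outer normals of the anchor-free facets. In that case one scalar inequality suffices, and the mean error is at most a constant times its slack. At zero slack, a Euclidean damping-based mirror descent converges globally to the true positions.**

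## I. Introduction

Range-based localization is a standard example of a non-convex multi-player game. Sensor $i$ chooses a position $x_i$ and pays

$$J_i(x_i,\boldsymbol x_{-i})=\sum_{j\sim i}\big(\|x_i-x_j\|^2-d_{ij}^2\big)^2,$$

where $j$ ranges over neighboring sensors and anchors, and $d_{ij}$ is the measured distance. Canonical duality replaces this game by a convex-concave problem whose dual variables obey a matrix inequality [1], [2], [3].

The experiment in [1, Section VI] has two further features. The matrix inequality is replaced by the cheaper box $[0,D]^q$, and the players share the coupling constraints $C_l^-\le\sum_i x_{il}\le C_l^+$. These constraints appear there only as restrictions that the algorithm must respect.

The box has a price. It leads to the constraints $\|x_i-x_j\|\le d_{ij}$ of the disk, or second-order cone, relaxation [4], [5], [6]. This relaxation is easy to distribute, but it can determine a sensor only inside the convex hull of the anchors [5]. The usual remedy is to surround the network with anchors. Semidefinite relaxations avoid this restriction [7] and are exact on random networks of logarithmic degree [8], [9], but they bring back a large matrix inequality. The work closest in spirit to ours is [8], where an added objective makes the semidefinite relaxation exact on a class of triangulations.

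This paper asks whether the coupling constraints can pay the price of the box. If the edges are viewed as cables, the multiplier of a constraint on $\sum_i x_i$ acts as gravity. The question is then whether a given irregular net hangs in exactly its true shape. We obtain three results.

- For every network with exact distances, the true centroid determines either all sensors or no additional one (Theorem 1). With one scalar coupling constraint and Euclidean generating functions, the dynamics of [1] approaches the stationary profiles from every initial state (Theorem 2).
- Suppose that the nodes have comparable local densities and that the anchor-free boundary satisfies a cone condition. Then the total error of any solution of the relaxation is bounded by a constant times one coordinate of the error in $\sum_i x_i$ (Theorem 3).
- For Poisson networks in a polytope, we characterize the sets of facets that may be left without anchors, at the optimal order of the radio range (Theorem 4).

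Section II states the game, and Section III identifies its stationary points. Section IV treats the dynamics. Section V proves the error bound, Section VI applies it to random deployments, and Section VII concludes.

## II. Localization game formulation

Consider $M$ nodes with true positions $p_i\in\mathbb R^n$, $n\ge2$. The nodes in $\mathcal I=\{1,\dots,N\}$ are sensors, and the others are anchors. For an anchor $j$ we always set $x_j=p_j$. Two nodes, at least one of them a sensor, form an edge if $d_{ij}=\|p_i-p_j\|\le r$. Let $\mathcal E$ be the edge set, let $q=|\mathcal E|$, and put

$$\xi_{ij}(\boldsymbol x)=\|x_i-x_j\|^2-d_{ij}^2 .$$

Each sensor chooses $x_i$ in a compact box $\mathcal B$ that contains all nodes in its interior. We consider two coupling constraints:

$$\sum_{i\in\mathcal I}x_i=\sum_{i\in\mathcal I}p_i, \tag{1}$$

$$g(\boldsymbol x)=\sum_{i\in\mathcal I}v^Tx_i-C^+\le0. \tag{2}$$

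Constraint (1) is the case $C_l^-=C_l^+$ of [1]. In (2), $v$ is a unit vector, so this is a single one of the inequalities of [1] in rotated coordinates. We assume that the true profile $\boldsymbol p$ satisfies (2), and call $\varepsilon=-g(\boldsymbol p)/N\ge0$ the *slack*.

All payoffs vanish at $\boldsymbol p$, so $\boldsymbol p$ is a global generalized Nash equilibrium. The issue is whether the convexified scheme singles it out.

*Definition 1:* A set $\mathcal F$ of profiles *pins* sensor $i$ if $x_i=p_i$ for every $\boldsymbol x\in\mathcal F$.

## III. Complementary reformulation

With one shared dual variable per edge, the complementary function is

$$\Gamma(\boldsymbol x,\sigma)=\sum_{e\in\mathcal E}\Big(\sigma_e\xi_e(\boldsymbol x)-\frac{\sigma_e^2}{4}\Big),\qquad \sigma\in[0,D]^q ,$$

where $D>0$. It is convex in $\boldsymbol x$ and concave in $\sigma$, so its stationary points are its saddle points. Define

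$$\mathcal F_0=\{\boldsymbol x\in\mathcal B^N:\ \xi_e(\boldsymbol x)\le0\ \text{for all }e\in\mathcal E\}.$$

Let $\mathcal F_c$ and $\mathcal F_v$ be the subsets of $\mathcal F_0$ satisfying (1) and (2), respectively.

*Lemma 1:* Let $X\subseteq\mathcal B^N$ be closed and convex with $\boldsymbol p\in X$. The stationary points of $\Gamma$ on $X\times[0,D]^q$ form the set $(\mathcal F_0\cap X)\times\{0\}$.

**Proof.** At a saddle point,

$$0=\Gamma(\boldsymbol x,0)\le\Gamma(\boldsymbol x,\sigma)\le\Gamma(\boldsymbol p,\sigma)=-\|\sigma\|^2/4 .$$

Hence $\sigma=0$. Then $\Gamma(\boldsymbol x,\cdot)\le0$ on the box, which gives $\xi_e(\boldsymbol x)\le0$ for every $e$. The converse is immediate. □

The duality test $\sigma_e=2\xi_e(\boldsymbol x)$ of [1] is therefore passed at every stationary point when $\mathcal F_0\cap X=\{\boldsymbol p\}$. Without coupling this often fails. Projection onto the convex hull of the anchors fixes the anchors and lengthens no edge, so $\mathcal F_0$ pins no sensor outside that hull.

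*Remark 1:* The experiment in [1] adds the regularizer $\frac\kappa2\|\boldsymbol x\|^2$, whereas we work with $\kappa=0$. A regularized saddle point satisfies $\max_\sigma\Gamma(\boldsymbol x,\sigma)\le\frac\kappa2\|\boldsymbol p\|^2$. Thus its limit points as $\kappa\to0$ lie in $\mathcal F_0\cap X$.

The effect of the centroid is all or nothing.

*Theorem 1:* For every network, either $\mathcal F_c=\{\boldsymbol p\}$, or $\mathcal F_c$ and $\mathcal F_0$ pin the same sensors.

**Proof.** Call an edge *tight* if $\xi_e=0$ throughout $\mathcal F_c$. We use an averaging argument as in [5]. Let $ij$ be tight and $\boldsymbol x\in\mathcal F_c$. The midpoint of $\boldsymbol x$ and $\boldsymbol p$ lies in $\mathcal F_c$, so strict convexity gives $x_i-p_i=x_j-p_j$. Averaging $\boldsymbol p$ with finitely many points of $\mathcal F_c$ gives $\bar{\boldsymbol x}\in\mathcal F_c$, interior to $\mathcal B^N$, with $\xi_e(\bar{\boldsymbol x})<0$ on every edge that is not tight.

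Suppose that $\mathcal F_c$ leaves some sensor unpinned. Let $Q$ be its component in the graph of tight edges. Then $Q$ contains no anchor and no pinned sensor. For small $w\in\mathbb R^n$, translating the sensors of $Q$ by $w$ turns $\bar{\boldsymbol x}$ into a profile $\bar{\boldsymbol x}^w\in\mathcal F_0$.

Take any $\boldsymbol x\in\mathcal F_0$, a small $t>0$, and

$$w=-\frac{t}{(1-t)|Q|}\sum_{j\in\mathcal I}(x_j-p_j).$$

Then $(1-t)\bar{\boldsymbol x}^w+t\boldsymbol x\in\mathcal F_c$. If $\mathcal F_c$ pins $i$, the $i$th entry gives $(1-t)p_i+tx_i=p_i$. Hence $\mathcal F_0$ pins $i$ too. The reverse implication follows from $\mathcal F_c\subseteq\mathcal F_0$. □

## IV. Damping-based mirror descent

With constraint (2) and Euclidean generating functions, the dynamics of [1] takes the following form, where $\Pi$ denotes projection.

**Algorithm 1**

$$\begin{aligned}
\dot y_i&=-2\sum_{j\sim i}\sigma_{ij}(x_i-x_j)-\alpha v+x_i-y_i, & x_i&=\Pi_{\mathcal B}(y_i),\\
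\dot\nu_e&=\xi_e(\boldsymbol x)-\sigma_e/2+\sigma_e-\nu_e, & \sigma_e&=\Pi_{[0,D]}(\nu_e),\\
\dot s&=g(\boldsymbol x)+\alpha-s, & \alpha&=[s]^+ .
\end{aligned}$$

The analysis in [1] assumes strong convexity in $x_i$, which is absent at $\sigma=0$. We therefore give a separate proof, using the Lyapunov function of [1], [10].

*Theorem 2:* If $g(\boldsymbol p)\le0$, every trajectory of Algorithm 1 is bounded and $\operatorname{dist}(\boldsymbol x(t),\mathcal F_v)\to0$.

**Proof.** (i) Put $u_i=x_i-p_i$ and

$$V=\tfrac12\big(\|\boldsymbol y-\boldsymbol p\|^2-\|\boldsymbol y-\boldsymbol x\|^2\big)+\tfrac12\big(\|\nu\|^2-\|\nu-\sigma\|^2\big)+\tfrac12\alpha^2 .$$

Then $V\ge\alpha^2/2$, and the gradient of $V$ in $(\boldsymbol y,\nu,s)$ is $(\boldsymbol u,\sigma,\alpha)$. Since $2(u_i-u_j)^T(x_i-x_j)=\xi_{ij}+\|u_i-u_j\|^2$,

$$\dot V=-\sum_{ij\in\mathcal E}\sigma_{ij}\|u_i-u_j\|^2-\tfrac12\|\sigma\|^2+\alpha g(\boldsymbol p)-\boldsymbol u^T(\boldsymbol y-\boldsymbol x)-\sigma^T(\nu-\sigma).$$

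Every term is nonpositive, so $\alpha$ is bounded. Each state variable has derivative equal to minus itself plus a bounded term. Hence the trajectory is bounded.

(ii) By the invariance principle, the limit set consists of trajectories that are bounded for all $t\in\mathbb R$ and satisfy $\dot V=0$. On such a trajectory $\sigma=0$. Also $\boldsymbol y=\boldsymbol x$, because $\boldsymbol p$ is interior to $\mathcal B^N$. Thus

$$\dot x_i=-\alpha v,\qquad \dot g=-N\alpha\le0,\qquad \dot s\ge g .$$

If $g$ were positive at some time, $s$ would be unbounded in backward time. So $g\le0$, and $\frac{d}{dt}\alpha^2=2\alpha g\le0$. If $\alpha$ were positive at some time, $g$ would be unbounded in backward time. So $\alpha=0$ and $\boldsymbol x$ is constant.

The only bounded solution of $\dot\nu=\xi(\boldsymbol x)-\nu$ is $\nu=\xi(\boldsymbol x)$. Now $\sigma=0$ gives $\xi(\boldsymbol x)\le0$, and hence $\boldsymbol x\in\mathcal F_v$. □

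## V. Error analysis

It remains to decide when $\mathcal F_v$ is small. Think of $v$ as pointing upward. For $\theta\in(0,\pi/2)$, let $\mathcal C=\{w: v^Tw\ge\|w\|\cos\theta\}$. The next assumption has parameters $\theta$, $K\ge1$, and $\delta>0$.

*Assumption 1:* All nodes lie in a closed set $U\ne\mathbb R^n$ with $U+\mathcal C\subseteq U$. There is an integer $m\ge1$ such that every ball of radius $\delta r$

- contains at most $Km$ nodes;
- contains at least $m$ nodes if it lies inside $U$ and inside the radio range of some sensor.

No anchors are required along $\partial U$, and $U$ need not be convex. Define

$$H=\max_{i\in\mathcal I}\operatorname{dist}(p_i,\partial U),\qquad \zeta(\boldsymbol x)=\max_{e\in\mathcal E}[\xi_e(\boldsymbol x)]^+ .$$

*Theorem 3:* Given $n,\theta,K$, there are $\delta,C_1,C_2>0$ such that, under Assumption 1, every profile $\boldsymbol x$ satisfies

$$\sum_{i\in\mathcal I}\|x_i-p_i\|\le C_1\sum_{i\in\mathcal I}v^T(x_i-p_i)+C_2\frac{M(H+r)}{r^2}\,\zeta(\boldsymbol x). \tag{3}$$

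On $\mathcal F_0$ the last term vanishes. Thus every nontrivial motion that stretches no edge raises the centroid, by an amount comparable to the mean displacement.

The proof hangs each node from $n$ straight chains. Since the nodes are not aligned, the chains run through virtual points, each an average of nearby nodes. The main task is to control the defect caused by this averaging.

**Proof.** Write $u_i=x_i-p_i$, $\zeta=\zeta(\boldsymbol x)$, and

$$a_{ij}=-(p_i-p_j)^T(u_i-u_j)$$

for all pairs of nodes. On an edge, $\xi_{ij}=-2a_{ij}+\|u_i-u_j\|^2$, so $a_{ij}\ge-\zeta$. For two anchors, $a_{ij}=0$.

We will choose a large integer $L\ge n+1$ in step (v), and then $\delta$. Constants hidden in $\lesssim$ depend only on $n,\theta,K$, and not on $L$ or $\delta$.

(i) *Change of coordinates.* Choose a basis $w_1,\dots,w_n$ with $\sum_kw_k=v$ and $w_k-v/(2n)\in\mathcal C$. For example, add to $v/n$ the vertices of a small regular simplex centered at the origin of $v^\perp$. Let $T=\tau[w_1,\dots,w_n]$, where $\tau$ is a constant multiple of $\delta r$ such that $T(0,1]^n$ contains a ball of radius $\delta r$.

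Replace $p_i,U,u_i$ by $T^{-1}p_i,\ T^{-1}U,\ T^Tu_i$. This preserves $a_{ij}$, and now $\mathbf 1^Tu_i$ equals $\tau$ times the original $v^T(x_i-p_i)$. Given $L$, we fix $\delta$ so small that points at $\ell^\infty$-distance at most $4L$ in the new coordinates are within radio range.

Define the height $h(z)=\max\{t: z-t\mathbf 1\in U\}$, so that $U=\{h\ge0\}$. The cone condition gives, for $t\ge0$,

$$h(z+t\mathbf 1)=h(z)+t,\qquad \frac{t}{2n}\le h(z+te_k)-h(z)\le t. \tag{4}$$

For $z\in\mathbb Z^n$, call the cell $Q_z=z+(-1,0]^n$ *full* if $h(z)\ge1$. Full cells lie in $U$. Add $m$ fictitious anchors to each full cell that is not contained in the radio range of any single sensor. They are at $\ell^\infty$-distance more than $3L$ from all sensors. Now every full cell has at least $m$ nodes, every cell has $\lesssim m$ nodes, and

$$a_{ij}\ge-\zeta\qquad\text{whenever }\|p_i-p_j\|_\infty\le3L. \tag{5}$$

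(ii) *Virtual points.* For finitely supported signed measures on the nodes, put

$$A(\omega,\omega')=\sum_{i,j}\omega(i)\omega'(j)a_{ij},\qquad \omega p=\sum_i\omega(i)p_i,\qquad \omega u=\sum_i\omega(i)u_i .$$

Expanding $a_{ij}$ shows that

$$A(\omega,\omega)=2(\omega p)^T(\omega u)\qquad\text{if $\omega$ has total mass zero.} \tag{6}$$

Let $z\in\mathbb Z^n$ with $h(z)\ge1$. The $2^n$ cells with corner $z$ are full. Choose one node from each. There is one chosen node in each closed orthant at $z$, so no hyperplane strictly separates them from $z$. Hence there is a probability measure $\mu_z$ with $\mu_zp=z$, supported within $\ell^\infty$-distance $1$ of $z$. Define

$$\bar u(z)=\mu_zu,\qquad b(z)=\tfrac12A(\mu_z,\mu_z),\qquad c_l(z)=A(\mu_z,\mu_{z+Le_l}).$$

Let $\mu^i$ be the unit mass at node $i$. Applying (6) to $\mu_z-\mu_{z+Le_l}$ and to $\mu^i-\mu_z$ gives

$$Le_l^T\big(\bar u(z)-\bar u(z+Le_l)\big)=c_l(z)-b(z)-b(z+Le_l), \tag{7}$$

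$$(z-p_i)^T\big(u_i-\bar u(z)\big)=A(\mu^i,\mu_z)-b(z). \tag{8}$$

Set $\chi(z)=1$ if some sensor is within $\ell^\infty$-distance $3L$ of $z$, and $\chi(z)=0$ otherwise. If $\chi(z)=0$, then $\bar u(z)$, $b(z)$, and $c_l(z)$ vanish.

(iii) *The defect $b$ is small.* We claim that

$$|b(z)|\lesssim\frac1L\Big(\sum_l|c_l(z)|+\sum_{k,l}|c_l(z+Le_k)|+\zeta\chi(z)\Big). \tag{9}$$

We may assume $\chi(z)=1$. Let $\tilde A$ be the bilinear form with kernel $a_{ij}+\zeta$. By (5), this kernel is nonnegative on all pairs used in this step. Moreover, $\tilde A=A$ whenever one argument has mass zero.

Put $z^k=z+Le_k$ and $\Sigma=\mu_z+\sum_k\mu_{z^k}$. For $i$ in the support of $\mu_z$, let

$$\omega_i=\mu^i-\mu_z,\qquad \omega_i'=\frac1L\sum_k(p_i-z)_k\,(\mu_{z^k}-\mu_z).$$

Both measures have mass zero, and $\omega_ip=\omega_i'p$. Applying (6) to their difference gives

$$A(\omega_i,\omega_i)=2\tilde A(\omega_i,\omega_i')-\tilde A(\omega_i',\omega_i').$$

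Average over $i$ with weights $\mu_z(i)$. The left side becomes $-2b(z)$. The average of $|\omega_i|$ is at most $2\Sigma$, and $|\omega_i'|\le(n/L)\Sigma$. Therefore

$$2|b(z)|\le\frac{5n}{L}\,\tilde A(\Sigma,\Sigma). \tag{10}$$

Next fix $k,l$, possibly equal. The measures

$$\omega=\mu_z+\mu_{z+Le_k+Le_l},\qquad \omega'=\mu_{z^k}+\mu_{z^l}$$

have the same mass and the same first moment. By (6),

$$\tilde A(\omega,\omega)+\tilde A(\omega',\omega')=2\tilde A(\omega,\omega')=2\big(c_k(z)+c_l(z)+c_l(z^k)+c_k(z^l)+4\zeta\big).$$

The left side is a sum of nonnegative terms that include $\tilde A(\mu_z,\mu_z)$ and $\tilde A(\mu_{z^k},\mu_{z^l})$. The remaining terms of $\tilde A(\Sigma,\Sigma)$ are $\tilde A(\mu_z,\mu_{z^k})=c_k(z)+\zeta$. Substituting these bounds into (10) proves (9).

(iv) *Hanging the nodes.* Let $i$ be any node, including a genuine or fictitious anchor, and let $Q_z$ be its cell. Then $h(z)\ge0$. Put $z_i=z+L\mathbf 1$ if the cell is full, and $z_i=z+(L+1)\mathbf 1$ otherwise. Define

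$$z_{ik}=z_i+Le_k,\qquad \gamma_{ik}=z_{ik}-p_i\in L(\mathbf 1+e_k)+[0,2]^n .$$

The points $z_i$ range over the lattice points with $h\ge L+1$. Each is taken by at least $m$ and $\lesssim m$ nodes.

Let $Z$ be the set of all $z_{ik}$. Each point of $Z$ arises from at least $m$ and $\lesssim m$ pairs $(i,k)$. Also, $Z+Le_l\subseteq Z$, we have $h\ge L$ on $Z$, and $Z$ contains every lattice point with $h\ge2L+1$.

For $z\in Z$, let $W_l(z)$ count the integers $t\ge0$ with $z-tLe_l\in Z$. By (4),

$$\frac{h(z)}{4L}\le\max\Big\{1,\frac{h(z)}L-3\Big\}\le W_l(z)\le\frac{2n\,h(z)}{L}. \tag{11}$$

Thus the chains through $z$ carry comparable loads in all $n$ directions.

Summing (7) along a ray gives

$$Le_l^T\bar u(z)=\sum_{t\ge0}c_l(z+tLe_l)-b(z)-2\sum_{t\ge1}b(z+tLe_l).$$

Insert this into (8) with $z=z_{ik}$. We obtain $\gamma_{ik}^Tu_i=P_{ik}+R_{ik}$, where

$$P_{ik}=|A(\mu^i,\mu_{z_{ik}})|+\sum_l\frac{(\gamma_{ik})_l}{L}\sum_{t\ge0}|c_l(z_{ik}+tLe_l)|\ \ge0,$$

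$$|R_{ik}|\lesssim\sum_l\sum_{t\ge0}\big(|b|+\zeta\chi\big)(z_{ik}+tLe_l).$$

Here we used $1\le(\gamma_{ik})_l/L\le3$. We also used (5), which shows that taking each absolute value in $P_{ik}$ costs at most $2\zeta\chi$ at the corresponding point.

Define the finite sums

$$E=m\sum_{z\in Z}\frac{h(z)}L\sum_l|c_l(z)|,\qquad F=m\zeta\sum_{z\in Z}\frac{h(z)}L\chi(z).$$

Let $P=\sum_{i,k}P_{ik}$ and $R=\sum_{i,k}|R_{ik}|$. By (11), these sums have finitely many nonzero terms, and $P\ge E/4$. Using (11), then (9) and $h(z)\le h(z+Le_k)$, we get

$$R\lesssim m\sum_{z\in Z}\frac{h(z)}L\big(|b(z)|+\zeta\chi(z)\big)\lesssim\frac EL+F\lesssim\frac PL+F. \tag{12}$$

(v) *Conclusion.* The matrix $[\gamma_{i1},\dots,\gamma_{in}]/L$ is within $O(1/L)$ of $I+\mathbf 1\mathbf 1^T$. For large $L$ it has a bounded inverse, and

$$L\mathbf 1=\sum_k\beta_{ik}\gamma_{ik}\qquad\text{with }\ \frac1{2(n+1)}\le\beta_{ik}\le1 .$$

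Consequently,

$$L\sum_i\mathbf 1^Tu_i\ge\frac{P}{2(n+1)}-R,\qquad L\sum_i\|u_i\|\lesssim P+R .$$

Only sensors contribute to the left sides. Fix $L$ so large that the term involving $P$ in (12), with its hidden constant, is at most $P/(4(n+1))$. Eliminating $P$ and $R$ gives constants $C_1',C_2'>0$ with

$$L\sum_i\|u_i\|\le C_1'L\sum_i\mathbf 1^Tu_i+C_2'F. \tag{13}$$

If $z\in Z$ and $\chi(z)=1$, the cell $Q_z$ contains at least $m$ genuine nodes, and $h(z)\lesssim H/\tau+L$. Therefore $F\lesssim M\zeta\,(H/(\tau L)+1)$. Since $\tau L$ is a fixed multiple of $r$, returning to the original coordinates turns (13) into (3). □

*Remark 2:* Reading distance inequalities as cables, and obtaining stresses from affine dependencies as in (6), is classical in rigidity theory [11], [12]. Integrating strains along lines is the method behind Poincaré inequalities for fields of bounded deformation [13]. The additional ingredients here are (9) and (11). They absorb the irregularity of the nodes all the way to the free boundary, where the available tension is smallest.

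## VI. Random deployments

Let $\Omega\subset\mathbb R^n$ be a bounded convex polytope with nonempty interior. Declare a nonempty set of its facets *free*, and let $\mathcal N$ be the set of their outer unit normals. Let $U\supseteq\Omega$ be the intersection of the half-spaces that define the free facets.

The nodes form a Poisson process of intensity $\lambda$ on the points of $U$ within distance $r$ of $\Omega$. Nodes in $\Omega$ are sensors. The others are anchors, which form a thin layer behind the remaining facets.

We let $\lambda\to\infty$ and $r=r(\lambda)\to0$. Then $N$ has order $\lambda$, and the mean degree has order $\lambda r^n$. We write w.h.p. for "with probability tending to one."

By the separation theorem, $0\notin\operatorname{conv}\mathcal N$ if and only if there is a unit vector $v$ with

$$v^T\eta<0\qquad\text{for all }\eta\in\mathcal N. \tag{14}$$

*Theorem 4:* In this model the following statements hold.

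(a) Suppose that $v$ satisfies (14). There are $C_0,C_1,C_2>0$, depending only on $\Omega,\mathcal N,v$, with the following property. If $\lambda r^n\ge C_0\log\lambda$, then w.h.p. every profile satisfies

$$\frac1N\sum_{i\in\mathcal I}\|x_i-p_i\|\le\frac{C_1}N\sum_{i\in\mathcal I}v^T(x_i-p_i)+C_2\frac{\zeta(\boldsymbol x)}{r^2}. \tag{15}$$

In particular, $\mathcal F_c=\{\boldsymbol p\}$.

(b) Suppose that $0\in\operatorname{conv}\mathcal N$, or that $\lambda r^n\le\frac12 3^{-n}\log\lambda$. Then w.h.p. $\mathcal F_c\neq\{\boldsymbol p\}$, and $\mathcal F_c$ pins only the sensors already pinned by $\mathcal F_0$.

**Proof.** (i) Under (14), $U+\mathcal C\subseteq U$ for a sufficiently small $\theta$. Take $K=4^{n+1}$ and the corresponding $\delta$ from Theorem 3. Let $\Delta$ be $\lambda$ times the volume of a ball of radius $\delta r$, and put $m=\lceil2^{-n-1}\Delta\rceil$.

Choose a grid of $O((\delta r)^{-n})$ points such that every ball of radius $\delta r$ meeting the deployment region has its center within $\delta r/2$ of a grid point. The ball then lies between the balls of radii $\delta r/2$ and $2\delta r$ about that point.

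By the Poisson tail bounds, a smaller ball contained in the deployment region has at least $m$ nodes, and a larger ball has at most $2^{n+1}\Delta\le Km$ nodes. Each statement fails with probability at most $\exp(-2^{-n-3}\Delta)$. For large $C_0$, a union bound gives Assumption 1 w.h.p. Finally, $H\le\operatorname{diam}\Omega$, and $M\le2N$ w.h.p. Thus (3) implies (15).

(ii) Suppose that $\sum_{\eta\in\mathcal N}t_\eta\eta=0$, with $t_\eta\ge0$ not all zero. Let $i_\eta$ be the almost surely unique node maximizing $\eta^Tp_i$.

This node is a sensor w.h.p. To see this, fix $B>0$ and consider the slab of width $B/\lambda$ just inside the facet hyperplane. If the facet has $(n-1)$-volume $S$, the expected number of sensors in the slab tends to $BS$. The expected number of anchors there tends to zero, because $r\to0$. The claim follows by letting $B$ grow.

Now set $u_i=-\sum_{\eta:\,i_\eta=i}t_\eta\eta$, so that $\sum_iu_i=0$. If $i=i_\eta$ for some $\eta$ with $t_\eta>0$, then $(p_i-p_j)^Tu_i<0$ for every other node $j$. Hence $\boldsymbol u\ne0$, and every edge with a moving endpoint strictly shortens to first order. It follows that $\boldsymbol p+t\boldsymbol u\in\mathcal F_c$ for small $t>0$.

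(iii) Suppose that $\lambda r^n\le\frac12 3^{-n}\log\lambda$. Pack order $r^{-n}$ disjoint cubes of side $3r$ into $\Omega$. With probability $\lambda r^n\exp(-3^n\lambda r^n)$, a given cube contains exactly one node, which lies in its central cube of side $r$. Such a node is an isolated sensor.

These events are independent, and their expected number is at least a constant times $\lambda^{1/2}$. So w.h.p. there are two isolated sensors. Moving them in opposite directions gives a second point of $\mathcal F_c$.

In cases (ii) and (iii), Theorem 1 gives the last assertion of (b). □

*Corollary 1:* Under the hypotheses of Theorem 4(a), the following statements hold w.h.p.

1. Every limit point of Algorithm 1 has mean error at most $C_1\varepsilon$. If $\varepsilon=0$, then $\boldsymbol x(t)\to\boldsymbol p$ from every initial state.
2. The profile $\boldsymbol p$ is the unique minimizer of $\sum_iv^Tx_i$ over $\mathcal F_0$.
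3. Replace the distances in this minimization by any $\hat d_{ij}\in[d_{ij},(1+\rho)d_{ij}]$, where $0\le\rho\le1$. Then every minimizer has mean error at most $3C_2\rho$. For this program the order $\rho$ cannot be improved.

**Proof.** The first two statements follow from (15) and Theorem 2. In the third, $\boldsymbol p$ remains feasible. A minimizer therefore has $\sum_iv^T(x_i-p_i)\le0$ and $\zeta\le3\rho r^2$, and (15) applies.

For sharpness, take $\hat d_{ij}=(1+\rho)d_{ij}$. The profile

$$x_i=p_i-\rho\operatorname{dist}(p_i,\mathbb R^n\setminus\Omega)\,v$$

is feasible, and w.h.p. it lowers the objective by at least a constant times $N\rho$. Every minimizer lowers it at least as much, so its mean error is at least a constant times $\rho$. □

The second statement shows that the centroid need not be measured. The tight value of $C^+$ is the smallest one for which $\mathcal F_v$ is nonempty. It is found by one second-order cone program, whose objective depends only on the geometry of the deployment.

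Table I lists some consequences for $\lambda r^n\ge C_0\log\lambda$.

**TABLE I.** Effect of prescribing the centroid, w.h.p.

| Region | Facets with anchors | Outcome |
|---|---|---|
| Simplex in $\mathbb R^n$ | any one facet | all sensors pinned |
| Square | two adjacent sides | all sensors pinned |
| Square | two opposite sides | no additional sensor pinned |
| Square | one side | no additional sensor pinned |
| Cube in $\mathbb R^n$ | one from each opposite pair | all sensors pinned |

In the first row, every sensor is outside the convex hull of the anchors. One scalar inequality raises the number of pinned sensors from $0$ to $N$.

*Remark 3:* The convex-hull restriction of [5] thus disappears once a suitable linear term is added. The resulting program is exact at the same order of radio range as the semidefinite relaxations in [8], [9], with only one cone constraint per edge. It does require a layer of anchors, whereas those relaxations need only $n+1$ anchors to fix the coordinates.

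## VII. Conclusion

We studied what the coupling constraints add to the box-constrained localization scheme of [1]. With exact distances and no regularization, the true centroid pins either all sensors or no additional one. For Poisson networks in a polytope, at sufficiently large logarithmic degree, the first case occurs w.h.p. exactly when the free normals lie in an open half-space. The mean error is then at most linear in the slack of one scalar constraint. We have not determined the sharp constant in the degree threshold, or how it grows as the origin approaches $\operatorname{conv}\mathcal N$.

## References

[1] G. Chen, K. Cao, K. H. Johansson, and Y. Hong, "Continuous-time damping-based mirror descent for a class of non-convex multi-player games with coupling constraints," in *IEEE 18th International Conference on Control & Automation*, 2024.

[2] G. Xu, G. Chen, Y. Hong, B. Fidan, T. Parisini, and K. H. Johansson, "Global solution to sensor network localization: A non-convex potential game approach and its distributed implementation," arXiv:2401.02471, 2024.

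[3] N. Ruan and D. Y. Gao, "Global optimal solutions to general sensor network localization problem," arXiv:1302.3673, 2013.

[4] L. Doherty, K. S. J. Pister, and L. El Ghaoui, "Convex position estimation in wireless sensor networks," in *IEEE INFOCOM*, 2001.

[5] P. Tseng, "Second-order cone programming relaxation of sensor network localization," *SIAM Journal on Optimization*, vol. 18, no. 1, pp. 156–185, 2007.

[6] C. Soares, J. Xavier, and J. Gomes, "Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

[7] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Mathematical Programming*, vol. 109, pp. 367–384, 2007.

[8] D. Shamsi, N. Taheri, Z. Zhu, and Y. Ye, "Conditions for correct sensor network localization using SDP relaxation," arXiv:1010.2262.

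[9] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," *Foundations of Computational Mathematics*, vol. 13, pp. 297–345, 2013.

[10] G. Chen, G. Xu, W. Li, and Y. Hong, "Distributed mirror descent algorithm with Bregman damping for nonsmooth constrained optimization," *IEEE Transactions on Automatic Control*, vol. 68, no. 11, pp. 6921–6928, 2023.

[11] B. Roth and W. Whiteley, "Tensegrity frameworks," *Transactions of the American Mathematical Society*, vol. 265, pp. 419–446, 1981.

[12] R. Connelly, "Rigidity and energy," *Inventiones Mathematicae*, vol. 66, pp. 11–33, 1982.

[13] R. Temam and G. Strang, "Functions of bounded deformation," *Archive for Rational Mechanics and Analysis*, vol. 75, pp. 7–21, 1980.
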